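# ONE EXPANSION FOR SAMPLEWISE PERTURBATIONS: A SHORT PROOF OF THE SIGNAL–NOISE TRANSFER LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that one operator determines both the weak-signal response and the balanced-label limiting covariance of samplewise perturbed kernel logistic regression. Its proof treats the two responses separately. We derive both from one deterministic expansion in the mean signed feature, valid for every population or empirical law. The fitted function and its radius derivative are bounded by a multiple of the norm of this mean. Taylor's formula can therefore be applied at the minimizer itself, and the product rule controls the differentiated remainder. No trial solution or residual comparison is needed. The argument proves the whole transfer theorem, with a weak-signal constant that is uniform over radii, kernels, and input laws. Two more terms of the expansion give the cubic response and a closed form for its separation from the matched logistic control. We also recover the finite-sample covariance bounds and reduce the random-design constant from 4 to the optimal value 2.

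## 1 INTRODUCTION

Sharpness-aware training evaluates a loss after an adversary has moved the parameters (Foret et al., 2021). In the per-instance version, the adversary moves them separately for each example (Zhou et al., 2022). *Interpreting Samplewise Function Perturbations* (Anonymous, 2026), cited below as **SFP**, analyzes this version for logistic loss in a reproducing kernel Hilbert space (RKHS). Its main theorem is a common transfer law: the operator that transmits a weak label signal also transmits label noise, and its gains increase with the perturbation radius. The law appears there as Theorems 2 and 3, and in combined form as Theorem A.1.

The delicate part is that the weak-signal error must be controlled together with its radius derivative. SFP constructs an approximate solution and bounds its score residual and the derivative of that residual. It then subtracts two differentiated score equations to pass these bounds to the true solution. Separate arguments treat the sampling limit and shrinking radii, and the residual construction is repeated at cubic order. *Can one estimate account for all of these responses?*

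We answer in three steps. **First**, for an arbitrary law we bound the true solution and its radius derivative in terms of $m=\mathbb E[YK_X]$. **Second**, we insert that solution into a scalar Taylor formula. The $C^1$ norm is submultiplicative, so the remainder needs no further analysis. **Finally**, we substitute the size of $m$. It is of order $\epsilon$ under a weak signal and of order $n^{-1/2}$ in a balanced sample.

**Contributions.** The response laws are due to SFP. This paper supplies the following.

- **One proof for signal and noise.** The weak-signal expansion, the Gaussian limit, and the shrinking-radius rate each follow in a few lines from Lemma 1. Appendix A contains the complete proof.
- **Cubic separation from the same lemma.** The matched control solves the same kind of equation at the same ridge. Subtracting scalar Taylor coefficients gives the separation, without derivatives in the ridge.
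- **A sharp design constant.** Differentiating one resolvent identity halves the random-design bound.

## 2 RELATED WORK

**The earlier proof.** SFP contains the only proof of the full transfer law that we know. We assume none of its results, but we reuse several of its ideas. These are the margin reduction, the contraction it uses for measurability, and the tensor-moment and covariance steps of its finite-sample bound. Our lowest-order expansion is essentially its sampling linearization. A version of our derivative bound also appears at the end of its Appendix A.2, where it serves only the empirical shrinking-radius rate. The simplification comes from proving that bound first and for every law, which makes residual transfer unnecessary.

**Expansions of M-estimators.** Expanding an estimating equation and substituting lower-order approximations is classical; see, for example, Rilstone et al. (1996). Bach (2010) and Kuchibhotla (2018) obtain statistical conclusions from deterministic inequalities expressed through the score at a reference point. Lemma 1 follows this approach, with the origin as reference point and the whole radius path as the object being estimated.

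**Regularized kernel methods.** Christmann & Steinwart (2007) differentiate kernel estimators by the implicit function theorem. Hable (2012) proves asymptotic normality by the functional delta method for smooth kernels on compact Euclidean domains. Those restrictions are absent from the transfer law. Our design bound starts from a second-order resolvent identity of the kind used by Lin et al. (2017).

## 3 THE SAMPLEWISE MODEL IN SIGNED FEATURES

Let $\mathcal H$ be a real separable RKHS. Assume that $x\mapsto K_x$ is strongly measurable and that $K(x,x)=1$. For a label $Y\in\{-1,1\}$, the *signed feature* $Z=YK_X$ is a unit vector with $\langle f,Z\rangle=Yf(X)$. Fix $\tau>0$, and put $\ell(t)=\log(1+e^{-t})$ and $\sigma(t)=(1+e^{-t})^{-1}$.

Given a law $M$ for $Z$, with expectation written $M[\cdot]$, the samplewise objective at radius $\delta\ge0$ is

$$M\Big[\sup_{\|\nu\|\le\delta}\ell(\langle f+\nu,Z\rangle)\Big]+\frac\tau2\|f\|^2=M\big[\ell(\langle f,Z\rangle-\delta)\big]+\frac\tau2\|f\|^2 .$$

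The equality holds because $\ell$ decreases, so the worst perturbation is $-\delta Z$. The right side is convex and differentiable, and makes sense for every real $\delta$. Its minimizers are the solutions of

$$\tau f=M\big[\varphi(\delta,\langle f,Z\rangle)\,Z\big] \tag{1}$$

with $\varphi(\delta,t)=\sigma(\delta-t)$.

**What the proof uses about the loss.** Let $\Lambda$ be an open interval. Call a smooth function $\varphi:\Lambda\times\mathbb R\to\mathbb R$ a *link* if it is nonincreasing in $t$, and if it and each of its partial derivatives are bounded. Denote its Taylor coefficients by

$$\alpha_j(\delta)=\frac{\partial_t^j\varphi(\delta,0)}{j!},\qquad s_\delta=\alpha_0(\delta),\qquad p_\delta=-\alpha_1(\delta)\ge0 .$$

Every derivative of $\sigma$ is a polynomial in $\sigma$. Hence $\sigma(\delta-t)$ is a link on $\Lambda=\mathbb R$, with $s_\delta=\sigma(\delta)$ and $p_\delta=s_\delta(1-s_\delta)$. This is the link meant unless we say otherwise. For paths of scalars, vectors, or operators, write

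$$\|g\|_{C^1}=\sup_{\delta\in\Lambda}\big(\|g_\delta\|+\|\partial_\delta g_\delta\|\big).$$

**Population and sample.** The input law $P_X$ is arbitrary. Labels satisfy $\mathbb E[Y\mid X]=\epsilon q(X)$, where $q$ is bounded and measurable and $|\epsilon|\|q\|_\infty<1$. We measure signal strength by

$$\eta=|\epsilon|\,\mathbb E|q(X)|<1 .$$

Let $f_{\epsilon,\delta}$ solve (1) for the population law, and let $\hat f_{n,\delta}$ solve it for the empirical law $P_n$ of $n$ iid observations. With $\mathcal J:\mathcal H\to L^2(P_X)$ the evaluation map, we have $\mathcal J^*v=\mathbb E[v(X)K_X]$. The operator $T=\mathcal J^*\mathcal J=\mathbb E[Z\otimes Z]$ is positive, does not depend on $\epsilon$, and has trace $\mathbb E\|Z\|^2=1$.

## 4 WHAT ONE EXPANSION SAYS ABOUT SIGNAL AND NOISE

**Lemma 1 (Expansion in the signed mean).** *Let $\varphi$ be any link and $M$ any probability law on the unit sphere of $\mathcal H$. Put $m=M[Z]$ and $H_{M,\delta}=\tau I+p_\delta M[Z\otimes Z]$. Equation (1) has a unique solution $f_\delta$, continuously differentiable in $\delta$, and*

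$$\|f\|_{C^1}=O(\|m\|). \tag{2}$$

*For every integer $N\ge1$,*

$$f_\delta=H_{M,\delta}^{-1}\Big(s_\delta m+\sum_{j=2}^N\alpha_j(\delta)\,M\big[\langle f_\delta,Z\rangle^jZ\big]\Big)+O_{C^1}\big(\|m\|^{N+1}\big). \tag{3}$$

*The implied constants depend only on $\tau$, $\varphi$, and $N$.*

The lemma does not distinguish a population from a sample. In both cases its leading term leads to the transfer operator and gains

$$\mathcal D_\delta=s_\delta H_\delta^{-1}\mathcal J^*,\qquad H_\delta=\tau I+p_\delta T,\qquad A_\delta(\mu)=\frac{\mu s_\delta}{\tau+\mu p_\delta}.$$

**Theorem 2 (Common transfer law; SFP Theorems 2, 3, and A.1).** *There is a constant $\kappa$, depending only on $\tau$, for which the following statements hold.*

**(i) Signal.** *For every admissible $\epsilon$,*

$$\sup_{\delta\ge0}\Big(\|f_{\epsilon,\delta}-\epsilon\mathcal D_\delta q\|+\|\partial_\delta(f_{\epsilon,\delta}-\epsilon\mathcal D_\delta q)\|\Big)\le\kappa\eta^3\le\kappa\|q\|_\infty^3|\epsilon|^3 .$$

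**(ii) Noise.** *If $\epsilon=0$, then $f_{0,\delta}=0$ at every radius. For each fixed $\delta\ge0$,*

$$\sqrt n\,\hat f_{n,\delta}\Rightarrow N_{\mathcal H}(0,C_\delta),\qquad C_\delta=\mathcal D_\delta\mathcal D_\delta^*=s_\delta^2H_\delta^{-1}TH_\delta^{-1}.$$

**(iii) Shrinking radii.** *If $\epsilon=0$, then*

$$\mathbb E\sup_{\delta>0}\frac{\|\hat f_{n,\delta}-\hat f_{n,0}\|^2}{\delta^2}\le\frac{\kappa^2}{n}.$$

*In particular, $\|\hat f_{n,\delta_n}-\hat f_{n,0}\|=O_p(\delta_nn^{-1/2})$ for every nonnegative sequence $\delta_n$.*

**(iv) Modes.** *Let $Te=\mu e$ with $\|e\|=1$ and $\mu>0$, and put $\psi=\mathcal Je/\sqrt\mu$. Then*

$$\langle\mathcal J\mathcal D_\delta q,\psi\rangle=A_\delta(\mu)\langle q,\psi\rangle,\qquad C_\delta e=\frac{A_\delta(\mu)^2}{\mu}\,e .$$

*Both multipliers strictly increase with $\delta$, and $\mathcal D_\delta$ vanishes on $\ker\mathcal J^*$. For $\delta_2>\delta_1\ge0$, we have $\langle v,(C_{\delta_2}-C_{\delta_1})v\rangle>0$ for every nonzero $v\in\overline{\operatorname{ran}T}$. Each $C_\delta$ vanishes on $\ker T$, and both $C_\delta$ and $\mathcal JC_\delta\mathcal J^*$ are trace class.*

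Part (i) is (3) with $N=2$: the quadratic term contains an odd power of $Y$ and so gains a factor $\epsilon$. Part (ii) is (3) with $N=1$, and part (iii) is (2). Part (iv) is a calculation in an eigenbasis. Appendix A gives the details.

## 5 WHAT TWO MORE TERMS DETERMINE

SFP compares the samplewise fit with a rescaled ordinary logistic fit,

$$g_{\epsilon,\delta}=\gamma_\delta f^{(\lambda_\delta)}_{\epsilon,0},\qquad \lambda_\delta=\frac{\tau}{4p_\delta},\qquad \gamma_\delta=\frac{s_\delta}{2p_\delta}=\frac{1+e^\delta}{2},$$

where the superscript gives the ridge. This control solves (1) at the original ridge $\tau$, with the link

$$\varphi^{\rm ctl}(\delta,t)=2s_\delta\,\sigma(-t/\gamma_\delta). \tag{4}$$

The two links have the same value and slope at $t=0$, which explains why their leading responses agree. Their next two coefficients give the separation.

**Theorem 3 (Cubic response and separation; cf. SFP Propositions A.2 and 5).** *Put $h_\delta=\mathcal J\mathcal D_\delta q$. With a constant depending only on $\tau$,*

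$$f_{\epsilon,\delta}=\epsilon\mathcal D_\delta q+\epsilon^3u_{3,\delta}+O_{C^1}(\eta^5),\qquad u_{3,\delta}=H_\delta^{-1}\mathcal J^*\Big[\frac{\sigma''(\delta)}2qh_\delta^2-\frac{\sigma'''(\delta)}6h_\delta^3\Big]. \tag{5}$$

*For finite $D$, with a constant depending only on $\tau$ and $D$,*

$$f_{\epsilon,\delta}-g_{\epsilon,\delta}=\epsilon^3\Delta_\delta[q]+O_{C^1([0,D];\mathcal H)}(\eta^5),$$

*where*

$$\Delta_\delta[q]=u^{(\tau)}_{3,\delta}-\gamma_\delta u^{(\lambda_\delta)}_{3,0}=\frac{\sigma''(\delta)}6H_\delta^{-1}\mathcal J^*\big[3qh_\delta^2+(4s_\delta-3)h_\delta^3\big]. \tag{6}$$

Since $\sigma''(0)=0$ and $\sigma'''(0)=-1/8$, the closed form immediately gives $\Delta_0[q]=0$ and SFP's local formula

$$\partial_\delta\Delta_\delta[q]\big|_0=H_0^{-1}\mathcal J^*\big[-\tfrac1{16}qh_0^2+\tfrac1{48}h_0^3\big].$$

**The periodic case.** Let $X$ be uniform on $\mathbb R/2\pi\mathbb Z$, and let

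$$K(x,x')=\mu_0+2\sum_{j\ge1}\mu_j\cos(j(x-x'))$$

have nonnegative coefficients and unit diagonal. Take $q(x)=\cos kx$ with $k\ge1$ and $\mu_k,\mu_{3k}>0$. Define $c_j(f)=2\mathbb E[f(X)\cos jX]$ and $E_j(f)=c_j(f)^2/(2\mu_j)$ for $j\in\{k,3k\}$.

**Corollary 4 (Harmonic response; SFP Theorem 6 and Corollaries 7–8).** *Put $a_\delta=A_\delta(\mu_k)$ and $B_\delta=\sigma''(\delta)a_\delta^2/8-\sigma'''(\delta)a_\delta^3/24$. Then*

$$f_{\epsilon,\delta}=\epsilon a_\delta\cos kx+\epsilon^3B_\delta\Big(\frac{3\mu_k\cos kx}{\tau+\mu_kp_\delta}+\frac{\mu_{3k}\cos3kx}{\tau+\mu_{3k}p_\delta}\Big)+O_{C^1}(|\epsilon|^5). \tag{7}$$

*For sufficiently small $\epsilon\ne0$, the radius derivatives of $E_k(f_{\epsilon,\delta})$ and $\|f_{\epsilon,\delta}\|^2$ are positive at and near zero radius, while that of $E_{3k}(f_{\epsilon,\delta})$ is negative. For the control,*

$$\partial_\delta E_{3k}(g_{\epsilon,\delta})\big|_0=E_{3k}(f_{\epsilon,0})>0 .$$

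Both results are proved in Appendix B.

## 6 FINITE-SAMPLE ACCURACY AND A SHARP CONSTANT

Take balanced labels and fix $\delta\ge0$. Set $m_n=P_n[Z]$, $T_n=P_n[Z\otimes Z]$, and $H_n=\tau I+p_\delta T_n$. Define

$$\tilde f_{n,\delta}=s_\delta H_n^{-1}m_n,\qquad C_{n,\delta}=s_\delta^2H_n^{-1}T_nH_n^{-1},\qquad \mathfrak B_\delta=\frac{\sqrt{15}}\tau\Big(\frac{|\sigma''(\delta)|s_\delta^2}{2\tau^2}+\frac{s_\delta^3}{48\tau^3}\Big).$$

**Theorem 5 (Covariance errors; cf. SFP Theorem 9).** *For every $n\ge1$, both $\hat f_{n,\delta}$ and $\tilde f_{n,\delta}$ have mean zero given the inputs, and*

$$\mathbb E\big[\|\hat f_{n,\delta}-\tilde f_{n,\delta}\|^2\mid X_{1:n}\big]^{1/2}\le\mathfrak B_\delta n^{-3/2}. \tag{8}$$

*In trace norm,*

$$\|\operatorname{Cov}(\sqrt n\hat f_{n,\delta})-\mathbb EC_{n,\delta}\|_1\le\frac{2s_\delta\mathfrak B_\delta}{\tau n}+\frac{\mathfrak B_\delta^2}{n^2}, \tag{9}$$

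$$\|\mathbb EC_{n,\delta}-C_\delta\|_1\le\frac{2s_\delta^2p_\delta(1-\operatorname{tr}T^2)}{\tau^3n}. \tag{10}$$

*The factor 2 in (10) cannot be replaced by a smaller universal constant.*

SFP has 24 in place of 48 in $\mathfrak B_\delta$, and 4 in place of 2 in (10). Appendix C obtains (8) and (9) from the case $N=2$ of the expansion, and (10) from a resolvent identity.

## 7 DISCUSSION AND CONCLUSION

A weak signal and a balanced sample both make the mean signed feature small. That fact controls the whole fitted path, so one Taylor expansion describes both regimes. The argument removes the trial paths, the differentiated residual estimates, and the comparison of differentiated score equations. At cubic order it also removes the auxiliary ridge-derivative estimate and the separate periodic remainder analysis.

As in SFP, the ridge is fixed and positive, and the constants deteriorate as it tends to zero. We have not revisited that paper's supplementary results on nonunit kernels, design-dependent constants, radius certificates, or sampling under a fixed nonzero signal.

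## REFERENCES

Anonymous. Interpreting samplewise function perturbations: Signal, noise, and nonlinear structure. Submission to ICLR 2027, 2026.

Francis Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Andreas Christmann and Ingo Steinwart. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli*, 13(3):799–819, 2007.

Jean Dieudonné. *Foundations of Modern Analysis*. Academic Press, 1960.

Pierre Foret, Ariel Kleiner, Hossein Mobahi, and Behnam Neyshabur. Sharpness-aware minimization for efficiently improving generalization. In *International Conference on Learning Representations*, 2021.

Robert Hable. Asymptotic normality of support vector machine variants and other regularized kernel methods. *Journal of Multivariate Analysis*, 106:92–117, 2012.

Arun Kumar Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172, 2018.

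Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Shao-Bo Lin, Xin Guo, and Ding-Xuan Zhou. Distributed learning with regularized least squares. *Journal of Machine Learning Research*, 18, 2017. arXiv:1608.03339.

Paul Rilstone, V. K. Srivastava, and Aman Ullah. The second-order bias and mean squared error of nonlinear estimators. *Journal of Econometrics*, 75(2):369–395, 1996.

Wenxuan Zhou, Fangyu Liu, Huan Zhang, and Muhao Chen. Sharpness-aware minimization with dynamic reweighting. In *Findings of the Association for Computational Linguistics: EMNLP 2022*, pp. 5686–5699, 2022.

# APPENDIX

Appendix A alone proves the main theorem. Appendices B and C give the further results.

**Proof guide**

| Result | Ingredient | Location |
|---|---|---|
| Lemma 1 | Taylor's formula and the product rule | A.1 |
| Weak-signal response | (3) with $N=2$ | A.2 |
| Gaussian limit | (3) with $N=1$ | A.2 |
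| Shrinking radii | (2) | A.2 |
| Cubic response and separation | (3) with $N=4$ | B |
| Covariance errors | $N=2$ and a resolvent identity | C |

Besides the contraction principle and the spectral theorem, we use two textbook results.

- **Implicit function theorem** (Dieudonné, 1960, Chapter X). Suppose that $F:\Lambda\times\mathcal H\to\mathcal H$ is $C^1$ and that $D_fF$ has a bounded inverse at a zero of $F$. Then the nearby zeros form a $C^1$ path $\delta\mapsto f_\delta$.
- **Central limit theorem** (Ledoux & Talagrand, 1991, Chapter 10). If $Z_i$ are iid, centered, and square integrable in a separable Hilbert space, then $n^{-1/2}\sum_{i\le n}Z_i\Rightarrow N(0,\mathbb E[Z_1\otimes Z_1])$.

SFP uses the same two results and recalls their proofs. We do not count omitting those proofs as a simplification.

## A THE COMMON TRANSFER LAW

### A.1 Proof of Lemma 1

Let $L$ bound $\varphi$ and its partial derivatives of order at most two.

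**Existence.** The map $F(\delta,f)=\tau f-M[\varphi(\delta,\langle f,Z\rangle)Z]$ is $C^1$, because the derivatives of $\varphi$ are bounded and $\|Z\|=1$. Its derivative

$$D_fF=\tau I-M\big[\partial_t\varphi(\delta,\langle f,Z\rangle)\,Z\otimes Z\big]$$

is self-adjoint with spectrum in $[\tau,\tau+L]$. Hence $f\mapsto f-F(\delta,f)/(\tau+L)$ is a contraction, and $F(\delta,\cdot)$ has a unique zero $f_\delta$. The implicit function theorem makes it $C^1$ in $\delta$. For $M=P_n$, the iterates started at zero are continuous in $(Z_1,\dots,Z_n)$, so their limit is measurable.

**Size.** Write $t_\delta=\langle f_\delta,Z\rangle$. Monotonicity gives $t\varphi(\delta,t)\le s_\delta t$ for all real $t$. Pairing (1) with $f_\delta$ therefore gives $\tau\|f_\delta\|^2\le s_\delta\langle f_\delta,m\rangle$, so

$$\|f_\delta\|\le|s_\delta|\,\|m\|/\tau . \tag{A.1}$$

Differentiating (1) gives $(D_fF)\,\partial_\delta f_\delta=M[(\partial_\delta\varphi)(\delta,t_\delta)Z]$. The scalar in the brackets is within $L\|f_\delta\|$ of the nonrandom value $(\partial_\delta\varphi)(\delta,0)$. Thus

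$$\tau\|\partial_\delta f_\delta\|\le L\|m\|+L\|f_\delta\|.$$

Together with (A.1), this proves (2).

**Expansion.** Taylor's formula reads

$$\varphi(\delta,t)=\sum_{j=0}^N\alpha_j(\delta)t^j+t^{N+1}\rho(\delta,t),\qquad \rho(\delta,t)=\int_0^1\frac{(1-u)^N}{N!}(\partial_t^{N+1}\varphi)(\delta,ut)\,du .$$

The function $\rho$ and its first partial derivatives are bounded. Substitute this into (1) and move the linear term to the left:

$$H_{M,\delta}f_\delta=s_\delta m+\sum_{j=2}^N\alpha_j(\delta)M[t_\delta^jZ]+M\big[t_\delta^{N+1}\rho(\delta,t_\delta)Z\big]. \tag{A.2}$$

By (2), $\|t\|_{C^1}=O(\|m\|)$ uniformly in $Z$. Since $\|m\|\le1$, the path $\rho(\delta,t_\delta)$ is bounded in $C^1$. The product rule gives $\|ab\|_{C^1}\le\|a\|_{C^1}\|b\|_{C^1}$, and these uniform bounds permit differentiation under $M$. The last term of (A.2) is therefore $O_{C^1}(\|m\|^{N+1})$.

Finally, $R_\delta=H_{M,\delta}^{-1}$ is bounded in $C^1$, since $\|R_\delta\|\le1/\tau$ and $\partial_\delta R_\delta=-p_\delta'R_\delta M[Z\otimes Z]R_\delta$. Multiplying (A.2) by $R_\delta$ proves (3). ∎

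### A.2 Proof of Theorem 2

**(i) Signal.** Under the population law, $H_{M,\delta}=H_\delta$, and conditioning on $X$ gives

$$\mathbb E[\langle f,Z\rangle^jZ]=\mathbb E[Y^{j+1}f(X)^jK_X]=\begin{cases}\epsilon\,\mathcal J^*(qf^j),&j\text{ even},\\ \mathcal J^*(f^j),&j\text{ odd},\end{cases} \tag{A.3}$$

with powers taken pointwise. The case $j=0$ gives $m=\epsilon\mathcal J^*q$, so $\|m\|\le\eta$.

Apply (3) with $N=2$ and $\Lambda=\mathbb R$. The leading term is $\epsilon\mathcal D_\delta q$. By (A.3) and (2), the quadratic moment has $C^1$ norm at most $\eta\|f\|_{C^1}^2=O(\eta^3)$, and its prefactor $\alpha_2H_\delta^{-1}$ is bounded in $C^1$. The remainder is also $O_{C^1}(\eta^3)$.

**(ii) Noise.** At balance the population has $m=0$, so $f_{0,\delta}=0$ by (2). Independence and $\|Z\|=\|Z\otimes Z\|_{\rm HS}=1$ give

$$\mathbb E\|m_n\|^2=\frac1n,\qquad \mathbb E\|T_n-T\|_{\rm HS}^2=\frac{1-\operatorname{tr}T^2}{n}. \tag{A.4}$$

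Apply (3) with $M=P_n$ and $N=1$:

$$\sqrt n\,\hat f_{n,\delta}=s_\delta(\tau I+p_\delta T_n)^{-1}\sqrt n\,m_n+O_p(n^{-1/2}).$$

By (A.4), the inverse converges to $H_\delta^{-1}$ in operator norm, in probability. The central limit theorem gives $\sqrt n\,m_n\Rightarrow N_{\mathcal H}(0,T)$, and Slutsky's lemma gives the claim.

**(iii) Shrinking radii.** By (2), $\|\hat f_{n,\delta}-\hat f_{n,0}\|\le\kappa\delta\|m_n\|$ for every sample and every $\delta\ge0$. Now use (A.4).

**(iv) Modes.** The two multiplier identities follow from $\mathcal J^*\psi=\sqrt\mu\,e$ and $H_\delta e=(\tau+\mu p_\delta)e$. Since $p_\delta=s_\delta(1-s_\delta)$,

$$\frac1{A_\delta(\mu)}=\frac{\tau}{\mu s_\delta}+1-s_\delta,$$

which strictly decreases with $\delta$. The eigenvectors of $T$ with positive eigenvalues provide an orthonormal basis of $\overline{\operatorname{ran}T}$. Expanding $v$ in this basis gives the strict quadratic inequality. The statements about kernels follow from the definitions. Lastly, $A_\delta(\mu)^2/\mu\le\mu/\tau^2$ gives $\operatorname{tr}C_\delta\le\tau^{-2}$, and $\mathcal J$ is bounded. ∎

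## B CUBIC RESPONSE AND THE MATCHED CONTROL

### B.1 Proof of Theorem 3

**Any link.** The proof of Theorem 2(i) applies to any link on its interval $\Lambda$. Uniformly in $x$, the paths $f_{\epsilon,\delta}(x)$ and $\epsilon h_\delta(x)$ are therefore $O_{C^1}(\eta)$ and differ by $O_{C^1}(\eta^3)$.

Take $N=4$ in (3) and use (A.3), writing $f=f_{\epsilon,\delta}$:

$$f=\epsilon\mathcal D_\delta q+H_\delta^{-1}\mathcal J^*\big[\alpha_2\,\epsilon qf^2+\alpha_3f^3+\alpha_4\,\epsilon qf^4\big]+O_{C^1}(\eta^5).$$

A factor $\epsilon q$ under $\mathcal J^*$ contributes $\eta$ to the bound. The quartic term is thus $O_{C^1}(\eta^5)$. Replacing $f$ by $\epsilon h_\delta$ in the other two terms costs the same order. Hence

$$f=\epsilon\mathcal D_\delta q+\epsilon^3H_\delta^{-1}\mathcal J^*\big[\alpha_2qh_\delta^2+\alpha_3h_\delta^3\big]+O_{C^1}(\eta^5). \tag{B.1}$$

For the samplewise link, $\alpha_2=\sigma''(\delta)/2$ and $\alpha_3=-\sigma'''(\delta)/6$. This proves (5).

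**The control link.** Drop the subscript $\delta$. The ordinary fit $w=f^{(\lambda)}_{\epsilon,0}$ satisfies $\lambda w=\mathbb E[\sigma(-\langle w,Z\rangle)Z]$. Multiplying by $4p\gamma=2s$ shows that $g=\gamma w$ solves (1) with the function (4).

This function is a link on $\Lambda=(-1,D+1)$. It decreases in $t$, and each partial derivative is a finite sum of terms $b(\delta)y^i\sigma^{(j)}(y)$, where $y=-t/\gamma$, $0\le i\le j$, and $b$ is bounded. These terms are bounded because $\sigma^{(j)}$ decays exponentially for $j\ge1$.

From $\sigma(y)=\frac12+\frac y4-\frac{y^3}{48}+O(y^5)$ and $1/\gamma=2(1-s)$, we obtain

$$\varphi^{\rm ctl}(\delta,t)=s-pt+\tfrac13p(1-s)^2t^3+O(t^5).$$

The two links thus share $H_\delta$, $\mathcal D_\delta$, and $h_\delta$. Using $\sigma''=p(1-2s)$ and $\sigma'''=p(1-6s+6s^2)$,

$$\alpha_2-\alpha_2^{\rm ctl}=\frac{\sigma''}2,\qquad \alpha_3-\alpha_3^{\rm ctl}=-\frac p6(8s^2-10s+3)=\frac{\sigma''}6(4s-3).$$

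Subtracting the two instances of (B.1) gives the separation, with the closed form in (6). By (5) at ridge $\lambda_\delta$ and radius zero, the $\epsilon^3$ coefficient of $g_{\epsilon,\delta}$ also equals $\gamma_\delta u_{3,0}^{(\lambda_\delta)}$. The two expressions in (6) therefore agree. ∎

### B.2 Proof of Corollary 4

**Expansion.** Fourier orthogonality gives $\mathcal J^*\cos jx=\mu_j\cos jx$. When $\mu_j>0$, the cosine therefore lies in $\mathcal H$, and

$$H_\delta^{-1}\mathcal J^*\cos jx=\frac{\mu_j}{\tau+\mu_jp_\delta}\cos jx .$$

Thus $h_\delta=a_\delta\cos kx$, and the bracket in (5) is $4B_\delta\cos^3kx=B_\delta(3\cos kx+\cos3kx)$. This proves (7).

**Signs.** At zero radius, $s_0=1/2$, $s_0'=p_0=1/4$, and $p_0'=0$. Hence $0<a_0<2$ and $a_0'=a_0/2$. Since $\sigma''(0)=\sigma''''(0)=0$ and $\sigma'''(0)=-1/8$,

$$B_0=\frac{a_0^3}{192}>0,\qquad B_0'=\frac{a_0^2(a_0-2)}{128}<0 .$$

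Each $c_j$ is a bounded linear functional, so the $C^1$ expansion (7) gives, at $\delta=0$,

$$\partial_\delta E_k=\frac{\epsilon^2a_0^2}{2\mu_k}+O(\epsilon^4),\qquad \partial_\delta\|f\|^2=\epsilon^2a_0^2\|\cos kx\|_{\mathcal H}^2+O(\epsilon^4),$$

$$\partial_\delta E_{3k}=\frac{\epsilon^6\mu_{3k}B_0B_0'}{(\tau+\mu_{3k}/4)^2}+O(\epsilon^8).$$

These have the stated signs for small nonzero $\epsilon$, and continuity extends the signs to nearby radii.

For the control, $\lambda_\delta$ is even in $\delta$, so $g_{\epsilon,\delta}/\gamma_\delta$ is an even $C^1$ path. Since $g_{\epsilon,0}=f_{\epsilon,0}$, $\gamma_0=1$, and $\gamma_0'=1/2$, we get $\partial_\delta g_{\epsilon,\delta}|_0=f_{\epsilon,0}/2$. Therefore $\partial_\delta E_{3k}(g_{\epsilon,\delta})|_0=E_{3k}(f_{\epsilon,0})$, which is positive for small nonzero $\epsilon$ by (7). ∎

## C FINITE-SAMPLE COVARIANCE

We prove Theorem 5, suppressing the fixed radius in the notation.

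### C.1 Nonlinear fitting

Condition on the inputs, so that the labels are independent uniform signs and $T_n$ is fixed. Reversing all labels negates $\tilde f_n$ and, by uniqueness in (1), also $\hat f_n$. Both therefore have mean zero. Also $\operatorname{Cov}(\sqrt n\tilde f_n)=C_n$.

Put $d=\hat f_n-\tilde f_n$ and $S_n=P_n[Z^{\otimes3}]$, an element of the Hilbert tensor product $\mathcal H^{\otimes3}$. For all $f,v\in\mathcal H$,

$$\big\langle P_n[\langle f,Z\rangle^2Z],v\big\rangle=\langle S_n,f\otimes f\otimes v\rangle .$$

Since $\sigma'''=\sigma'(1-6\sigma')$ and $0<\sigma'\le1/4$, we have $|\sigma'''|\le1/8$. Thus $|\rho|\le1/48$ in (A.2) with $N=2$. Combining that identity with (A.1) gives

$$\|d\|\le\frac1\tau\Big(\frac{|\sigma''(\delta)|s^2}{2\tau^2}\|S_n\|\|m_n\|^2+\frac{s^3}{48\tau^3}\|m_n\|^3\Big). \tag{C.1}$$

Both $m_n$ and $S_n$ have the form $n^{-1}\sum_iY_iv_i$ with fixed unit vectors $v_i$. Every mixed moment of the signs is nonnegative, and $|\langle v_i,v_j\rangle|\le1$. Expanding the sixth power therefore gives

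$$\mathbb E\Big\|\sum_iY_iv_i\Big\|^6\le\mathbb E\Big(\sum_iY_i\Big)^6\le15n^3,$$

where the last bound counts the 15 pairings of six indices. Hölder's inequality in (C.1) now proves (8).

The conditional covariances of $\sqrt n\hat f_n$ and $\sqrt n\tilde f_n$ differ by

$$n\,\mathbb E[\tilde f_n\otimes d+d\otimes\tilde f_n+d\otimes d].$$

Use $\|u\otimes v\|_1=\|u\|\|v\|$, Cauchy–Schwarz, (8), and $\mathbb E\|\tilde f_n\|^2\le s^2/(\tau^2n)$. The trace norm of the difference is then at most the right side of (9). The conditional means vanish, so averaging over the inputs proves (9).

### C.2 Random design

Regard $\tau$ as a variable. Put $R=(\tau I+pT)^{-1}$, $R_n=(\tau I+pT_n)^{-1}$, and $Q=T_n-T$. Since $\partial_\tau(\tau R)=R-\tau R^2=pRTR$,

$$C_n-C=\frac{s^2}{p}\,\partial_\tau\big[\tau(R_n-R)\big].$$

Insert the resolvent identity $R_n-R=-pRQR+p^2RQR_nQR$. With $U=\tau^{1/3}R$ and $U_n=\tau^{1/3}R_n$, this gives

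$$C_n-C=-s^2\,\partial_\tau(\tau RQR)+s^2p\,\partial_\tau(UQU_nQU).$$

The first term is linear in $Q$ with deterministic coefficients, so it has mean zero. The operator $W=\tau R$ has spectrum in $[0,1]$, whence

$$\|U\|\le\tau^{-2/3},\qquad \|\partial_\tau U\|=\tau^{-5/3}\big\|\tfrac13W-W^2\big\|\le\tfrac23\tau^{-5/3}.$$

The same bounds hold for $U_n$. The product rule produces three terms, and $\|QBQ\|_1\le\|B\|\|Q\|_{\rm HS}^2$ for bounded $B$. Consequently

$$\|\partial_\tau(UQU_nQU)\|_1\le2\tau^{-3}\|Q\|_{\rm HS}^2 .$$

Taking expectations and using (A.4) proves (10).

**Sharpness.** For $x\ge0$,

$$\Big|\frac{x}{(\tau+px)^2}-\frac x{\tau^2}+\frac{2px^2}{\tau^3}\Big|\le\frac{3p^2x^3}{\tau^4}.$$

Apply this to the eigenvalues of $T_n$ and $T$, which both have trace one. Since $\mathbb ET_n=T$ and $\mathbb ET_n^2-T^2=\mathbb EQ^2$, we have in trace norm

$$\mathbb EC_n-C=-\frac{2s^2p}{\tau^3}\,\mathbb EQ^2+O(\tau^{-4}).$$

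The positive operator $\mathbb EQ^2$ has trace $(1-\operatorname{tr}T^2)/n$. Whenever $T$ has rank at least two, the ratio of the two sides of (10) therefore tends to one as $\tau\to\infty$. ∎
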